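\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\J}{\mathcal J}
\newcommand{\Lone}{\mathcal L_1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Precision Tensorizes: Exact Precision-Recall Limits\\ of Lipschitz Generators for Continuous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generator with a bounded Lipschitz constant cannot fit every target, so it has to trade precision against recall. We study the best possible trade-offs for targets that may have densities and need not have separated modes. We first prove an entropy inequality for contractions of Gaussian space that is sharp for \emph{every} target of finite variance. We deduce a direct-sum theorem: if the target has independent components, with arbitrary marginals, then no Lipschitz generator of any latent dimension beats the best one that treats each coordinate separately. This holds exactly, in every dimension, for the Kullback--Leibler divergence, for all R\'enyi divergences of higher order, and for the precision at full recall. For identical marginals we obtain the exact exponential rates of the best precision at a specified recall and of the best recall at a specified precision. They are attained by minimizing the forward and the reverse Kullback--Leibler divergence, respectively.
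\end{abstract}

\section{Introduction}

A generative model can fail by producing samples that the data distribution would not produce (low precision) or by missing part of that distribution (low recall). Verine et al.~\cite{verine} identified each point of the precision-recall curve with an $f$-divergence, which they used to train GANs and normalizing flows. They asked whether a model can be trained to a specified trade-off, and which trade-off a given divergence selects.

The answers depend on the class of generators, since an unrestricted generator needs no trade-off. A basic restriction is a bound on the Lipschitz constant. Its effect has mostly been studied for data with a few separated modes, through the boundaries between the modes in latent space~\cite{tanielian,salmona,issenhuth}. High-dimensional data vary continuously along many directions at once, and there may be no such boundaries. Even for the uniform law on a cube, one has to rule out that the generator saves capacity by mixing the coordinates or by using extra latent variables.

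\begin{question}\label{q1}
For a continuous target and a specified recall, what is the largest precision of a Lipschitz generator, and which generator attains it?
\end{question}

The Kullback--Leibler (KL) divergence is commonly called mass-covering, and its reverse mode-seeking. These descriptions do not say whether either divergence is optimal for any trade-off.

\begin{question}\label{q2}
Which divergence should be minimized to reach a specified recall, or a specified precision, at the least cost in the other quantity?
\end{question}

We make the following contributions.
\begin{itemize}
\item We prove an entropy inequality for contractions of Gaussian space, with a Jacobian term, that is sharp for every target of finite variance (Theorem~\ref{thm:ineq}). It gives a family of lower bounds on the KL divergence between an arbitrary target and all Lipschitz generators (Corollary~\ref{cor:dual}).
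\item For targets with independent components, we show that the optimal generator is coordinatewise and monotone, for all R\'enyi orders in $[1,\infty]$ (Theorem~\ref{thm:sum}). In particular, the best precision at full recall is the product of the one-dimensional precisions. Nothing is assumed on the marginals.
\item For identical marginals, we answer Questions~\ref{q1} and~\ref{q2} at the exponential scale, for every fixed recall and every fixed precision (Theorem~\ref{thm:rates}). For compactly supported singular marginals we find the whole exponential trade-off (Theorem~\ref{thm:curve}).
\end{itemize}

\section{Related works}

\paragraph{Precision and recall:} We use the curves of Sajjadi et al.~\cite{sajjadi} and Simon et al.~\cite{simon}. Djolonga et al.~\cite{djolonga} related them to R\'enyi divergences, and Verine et al.~\cite{verine} to $f$-divergences. For a fixed pair of product laws, the appearance of the two KL divergences in Theorem~\ref{thm:rates} is the Chernoff--Stein lemma. Our contribution there is the converse over all Lipschitz generators.

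\paragraph{Limits of Lipschitz generators:} Tanielian et al.~\cite{tanielian} bound the precision for $k$ separated modes by a quantity of order $\exp(-c\sqrt{\log k})$. Issenhuth et al.~\cite{issenhuth} show that simplicial latent partitions are nearly optimal when the Lipschitz constant is large. Salmona et al.~\cite{salmona} obtain divergence bounds by enlarging a single set, and related bounds for bi-Lipschitz flows appear in~\cite{bilip}. These results do not identify the optimum for product targets with densities.

\paragraph{Isoperimetry and transport:} Milman and Neeman~\cite{mn} proved the Gaussian multi-bubble theorem. Recent work treats unequal interface costs~\cite{qin,synthetic} and curved spaces~\cite{levygromov}. One of our tools, Lemma~\ref{lem:sep}, is a finite-distance statement of this type. We claim no priority for that lemma, and we prove it in full. The idea of comparing with a model through a maximum principle and constant normal displacements comes from~\cite{mn}. We combine it with a Slepian-type comparison~\cite{slepian} and with a doubling of variables in the manner of viscosity solutions. Our functional $\J$ is a Gaussian version of the one by which Santambrogio~\cite{santambrogio} describes the moment measures of Cordero-Erausquin and Klartag~\cite{ck}. The multiplier in Proposition~\ref{prop:scalar} is a Stein kernel, an object that Fathi~\cite{fathi} connected to moment measures.

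\section{Background}

\paragraph{Notation:} We write $\gamma_n$ for the standard Gaussian measure on $\R^n$ and $\varphi$ for its density in any dimension. The push-forward of $\mu$ by $H$ is $H_\#\mu$, and $W_2$ is the quadratic Wasserstein distance. The standard results that we use are listed in Appendix~\ref{app:back}.

\subsection{Divergences}
For a probability measure $\nu$ and a finite measure $m$, let $\KL(\nu\Vert m)=\int\log(d\nu/dm)\,d\nu$. For probability measures, let $D_1=\KL$ and
\[
D_s(\nu\Vert Q)=\frac1{s-1}\log\int\Big(\frac{d\nu}{dQ}\Big)^{s}dQ\quad(1<s<\infty),\qquad
D_\infty(\nu\Vert Q)=\log\operatorname*{ess\,sup}\frac{d\nu}{dQ}.
\]
All are $+\infty$ in the absence of absolute continuity.

\subsection{Lipschitz generative models}
Dividing the data by the Lipschitz bound, we take this bound to be $1$. A \emph{generator} is then a $1$-Lipschitz map $G:\R^n\to\R^d$ for the Euclidean norms, with $n$ arbitrary, and its model is $\widehat P_G=G_\#\gamma_n$. Truncation does not enlarge this class. Indeed, a Gaussian of smaller variance is a $1$-Lipschitz image of $\gamma_n$, and so is $\gamma_n$ conditioned on a convex set~\cite{caffarelli}.

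Let $\Lone$ be the set of laws $g_\#\gamma_1$ with $g:\R\to\R$ nondecreasing and $1$-Lipschitz. For a law $\nu$ on $\R$, put
\[
F_s(\nu)=\inf_{Q\in\Lone}D_s(\nu\Vert Q),\qquad F=F_1,\qquad F^{\mathrm{rev}}(\nu)=\inf_{Q\in\Lone}\KL(Q\Vert\nu).
\]
A generator is \emph{coordinatewise} if $G(z)=(g_1(z_1),\dots,g_d(z_d))$ with such maps $g_i$.

\subsection{Precision-Recall curve}
A model $\widehat P$ \emph{achieves} precision $\alpha$ and recall $\beta$ for the target $P$ if some probability measure $\nu$ satisfies $\widehat P\ge\alpha\nu$ and $P\ge\beta\nu$. The largest $\alpha$ for which $(\alpha,\alpha/\lambda)$ is achieved is denoted $\alpha_\lambda(P\Vert\widehat P)$. The PR-divergence of~\cite{verine} is $\min(1,\lambda)-\alpha_\lambda$.

We write $\alpha^*(P,\beta)$ for the supremum of the precisions achieved at recall $\beta$ over all generators. We define $\beta^*(P,\alpha)$ symmetrically.

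\section{A sharp entropy inequality for generators}\label{sec:ineq}

We first solve a modified problem for all targets. In it, a sample is discounted when the generator stretches the latent space at that point.

\begin{definition}[Damped model]
Let $H:\R^n\to\R^d$ be $1$-Lipschitz, and let $s_1(x),s_2(x),\dots$ be the singular values of its Jacobian, defined almost everywhere. Put
\[
\omega_H(x)=\prod_m\big(1-s_m(x)\big),\qquad \widetilde P_H=H_\#(\omega_H\gamma_n).
\]
\end{definition}

For laws $\mu,\rho$ on $\R^d$ with finite second moments, let $\MC(\mu,\rho)$ be the maximum of $\E\ip YR$ over all couplings of $Y\sim\mu$ and $R\sim\rho$. Define
\[
\J(\mu)=\frac12\int|y|^2d\mu+\inf_\rho\big\{\KL(\rho\Vert\gamma_d)+\MC(\mu,\rho)\big\}.
\]
A \emph{proximal map} is a map $\operatorname{prox}_\psi(x)=\arg\min_y\{\psi(y)+\frac12|x-y|^2\}$ with $\psi$ convex, proper and lower semicontinuous. Such maps are monotone and $1$-Lipschitz.

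\begin{theorem}[Entropy inequality]\label{thm:ineq}
Let $\mu$ be any law on $\R^d$ with finite second moment. For every $n$ and every $1$-Lipschitz $H:\R^n\to\R^d$,
\[
\KL(\mu\Vert\widetilde P_H)\ \ge\ \J(\mu).
\]
The infimum of the left side over proximal maps of $\R^d$ equals $\J(\mu)$.
\end{theorem}

Applied to $H=G$, the theorem can be vacuous, because a good generator may have singular values equal to $1$ on the data. We apply it instead to $h\circ G$, for a contraction $h$ of the data space that we are free to choose.

\begin{corollary}[Lower bounds for all generators]\label{cor:dual}
Let $\nu$ be a law on $\R^d$. Let $h:\R^d\to\R^d$ be bounded and $C^1$, with Lipschitz constant less than $1$. Then every generator satisfies
\[
\KL(\nu\Vert\widehat P_G)\ \ge\ \J(h_\#\nu)+\int\log\omega_h\,d\nu .
\]
\end{corollary}

The map $h$ acts as a Lagrange multiplier for the Lipschitz constraint. On the line it can be chosen so that nothing is lost.

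\begin{proposition}[The scalar problem]\label{prop:scalar}
Let $\nu$ be a law on $\R$ whose quantile function $y$ is in $C^1[0,1]$. The problem
\[
-S''=\max(y',1/S),\qquad S>0\text{ on }(0,1),\qquad S(0)=S(1)=0
\]
has a solution for which $T=-S'$ is an increasing bijection from $(0,1)$ to $\R$. The map $g=y\circ T^{-1}$ attains $F(\nu)$. Moreover, there is a bounded $h\in C^1(\R)$ with $h'\ge0$ and $\sup h'<1$ such that
\[
F(\nu)=\int_0^1\Big(\frac{T^2}2-\log T'\Big)du+\frac12\log 2\pi=\J(h_\#\nu)+\int\log(1-h')\,d\nu .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:sep} and~\ref{app:ineq}.

\section{Optimal Precision and Recall in every dimension}\label{sec:main}

\subsection{Precision as a product}

\begin{theorem}[Direct sum]\label{thm:sum}
Let $P=P_1\otimes\dots\otimes P_d$, where the $P_i$ are arbitrary laws on $\R$. For every $s\in[1,\infty]$,
\[
\min_G D_s(P\Vert\widehat P_G)=\sum_{i=1}^dF_s(P_i),
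\]
and the minimum is attained by a coordinatewise generator. In particular,
\[
\alpha^*(P,1)=\prod_{i=1}^d\alpha^*(P_i,1).
\]
\end{theorem}

By rotation invariance, the components may be independent in any orthonormal basis. The usual tensorization arguments do not give this result. The inequality $\KL(P\Vert Q)\ge\sum_i\KL(P_i\Vert Q_i)$ needs $Q$, not $P$, to be a product. The chain rule does not help either, because conditional laws of $\widehat P_G$ need not be in $\Lone$. For example, a generator can wrap the line around a circle, whose conditional laws sit on two points.

\paragraph{Example:} Let $P$ be uniform on $[0,\ell]^d$. A nondecreasing $1$-Lipschitz map $g:\R\to[0,\ell]$ gives precision $a$ at full recall exactly when $g'\le\min(1,\ell\varphi/a)$ and $\int g'=\ell$. Hence
\[
\alpha^*(P,1)=a_\ell^{\,d},\qquad a_\ell=\max\Big\{a\le1:\ \int_\R\min(a/\ell,\varphi)\ge a\Big\}.
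\]
The precision is $1$ for $\ell\le\sqrt{2\pi}$. For larger $\ell$ it decays exponentially with $d$, although the target is log-concave.

\subsection{Relation between specified trade-offs and divergences}

\begin{theorem}[Exact rates]\label{thm:rates}
Let $\mu$ be any law on $\R$. For all fixed $\alpha,\beta\in(0,1)$,
\[
\lim_{d\to\infty}\frac1d\log\frac1{\alpha^*(\mu^{\otimes d},\beta)}=F(\mu),\qquad
\lim_{d\to\infty}\frac1d\log\frac1{\beta^*(\mu^{\otimes d},\alpha)}=F^{\mathrm{rev}}(\mu).
\]
These rates are attained by the coordinatewise generators that minimize the forward and the reverse KL divergence, respectively. Each rate is zero if and only if $\mu\in\Lone$.
\end{theorem}

At the exponential scale, maximum likelihood is thus the optimal way to gain \emph{precision} under any fixed recall constraint. Likewise, reverse KL is the optimal way to gain recall under any fixed precision constraint.

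The theorem also calibrates the parameter $\lambda=\alpha/\beta$ of the PR-divergence. When the rates are finite, a specified recall corresponds to $\lambda=e^{-dF(\mu)+o(d)}$, and a specified precision to $\lambda=e^{dF^{\mathrm{rev}}(\mu)+o(d)}$. If $\lambda$ is held fixed and $\mu\notin\Lone$, then the precision and the recall at slope $\lambda$ both tend to zero, uniformly over generators.

For quantized or fractal marginals we can also describe all the trade-offs between these two regimes.

\begin{theorem}[The whole curve for singular marginals]\label{thm:curve}
Let $\mu$ be compactly supported and singular with respect to Lebesgue measure on $\R$. Let $\mathcal C\subset\R^2$ be the convex hull of
\[
\{(a,b):\ a\ge F(\nu)\text{ and }b\ge\KL(\nu\Vert\mu)\text{ for some law }\nu\}.
\]
If a generator achieves $(e^{-da},e^{-db})$ for $\mu^{\otimes d}$, then $(a,b)\in\mathcal C$. Conversely, if $(a,b)$ is interior to $\mathcal C$, then a coordinatewise generator achieves this pair for all large $d$.
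\end{theorem}

The proofs are in Appendix~\ref{app:main}.

\section{Conclusion}

We proved an entropy inequality for Lipschitz generators that is sharp for every target of finite variance. For independent components, it shows that neither mixing coordinates nor adding latent variables improves the likelihood, the precision at full recall, or the rate of the precision at a specified recall.

Two cases remain open. For dependent targets we solve the damped problem, but in general we obtain only lower bounds for the undamped one. For marginals with densities, we do not prove the converse in the range where precision and recall are both exponentially small. Our results describe the best generator, and they make no claim that a particular training algorithm finds it.

\appendix

\section{Supplementary background}\label{app:back}

Let $\Phi$ be the normal distribution function and $I=\varphi\circ\Phi^{-1}$. Then $-I''=1/I=(\Phi^{-1})'$, and $u(1-u)/I(u)$ is bounded. We use the following facts.
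\begin{itemize}
\item[(B1)] For $s\in[1,\infty]$, $D_s$ is additive over products, does not increase under a common Markov kernel, and is jointly lower semicontinuous for weak convergence. It increases to $D_\infty$ as $s\to\infty$~\cite{veh}.
\item[(B2)] The image of $\gamma_n$ under a real $1$-Lipschitz function is in $\Lone$~\cite{st,borell}. For a probability density $e^{-\psi}\varphi$ with $\psi$ convex, a set of mass $u$ has boundary measure at least $I(u)$~\cite{bl}.
\item[(B3)] $W_2^2(\eta,\gamma_n)\le2\KL(\eta\Vert\gamma_n)$~\cite{talagrand}. A law $\nu$ and a product law $P$ on $\R^d$ can be coupled so that they differ in at most $\sqrt{d\,\KL(\nu\Vert P)/2}$ coordinates on average~\cite{marton}.
\item[(B4)] Let $\nu,\nu'$ have equal masses and finite first moments. If $f$ maximizes $\int f\,d(\nu-\nu')$ among $1$-Lipschitz functions, then some coupling of $\nu$ and $\nu'$ is concentrated on $\{f(x)-f(x')=|x-x'|\}$. If $\rho$ has a density, then $\MC(\mu,\rho)$ is attained by $Y=\nabla\psi(R)$ with $\psi$ convex. These are the theorems of Kantorovich--Rubinstein and of Brenier~\cite{villani}.
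\end{itemize}

\section{A lemma on separated sets}\label{app:sep}

A family of disjoint Borel sets $A_1,\dots,A_k\subset\R^n$ with labels $y_i\in\R^d$ is \emph{separated} if $|x-x'|\ge|y_i-y_j|$ for all $x\in A_i$ and $x'\in A_j$. We then call the pair $(a,y)$ \emph{feasible}, where $a_i=\gamma_n(A_i)$. Decreasing the masses or the distances preserves feasibility. For $w\in(0,\infty)^k$ and $Z\sim\gamma_d$, define
\[
\Psi(y,w)=\int\min_iw_i\varphi(z+y_i)\,dz=\E\min_iw_ie^{-\ip Z{y_i}-|y_i|^2/2},\qquad
\Gamma(a,y)=\inf_w\frac{\ip wa}{\Psi(y,w)}.
\]

\begin{lemma}\label{lem:sep}
Every feasible pair satisfies $\Gamma(a,y)\le1$.
\end{lemma}

\subsection{Properties of $\Gamma$}
The function $\Psi$ is concave and $1$-homogeneous in $w$. It is unchanged if the labels are translated together or padded with zero coordinates. The function $\Gamma$ is nondecreasing and $1$-homogeneous in $a$. It does not decrease when we delete an index with $a_i=0$ (let $w_i\to\infty$), or when we merge two indices with the same label (take $w_i=w_j$).

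Suppose that all $a_i>0$. Since $\Psi\le\min_iw_i$, the infimum can be restricted, locally uniformly in $(a,y)$, to a compact set of $w$. So it is attained, and $\Gamma$ is continuous. Suppose also that the labels are distinct. Let $C_i$ be the set where $w_i\varphi(z+y_i)$ is minimal, that is,
\begin{equation}\label{eq:cells}
C_i=\{z:\ \ip z{y_i}+c_i=\max_j(\ip z{y_j}+c_j)\},\qquad c_i=|y_i|^2/2-\log w_i .
\end{equation}
These cells overlap in null sets, so $\nabla_w\Psi=m$ with $m_i=\gamma_d(y_i+C_i)$. At a minimizing $w$, which we always normalize by $\Psi=1$, we get
\begin{equation}\label{eq:am}
a=\Gamma m,\qquad \ip wm=1 .
\end{equation}
By concavity, any normalized solution of \eqref{eq:am} is a minimizer.

Finally, suppose that the labels are affinely independent. Each $m_i$ is then an orthant probability of a nondegenerate Gaussian vector, so $\Psi$ is smooth in $(y,w)$. Let $b_{ij}>0$ be the surface integral of $w_i\varphi(z+y_i)$ over $C_i\cap C_j$. It is symmetric in $i,j$. Let $M$ be the graph Laplacian
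\[
(Mv)_i=\Gamma\sum_{j\ne i}\frac{b_{ij}}{|y_i-y_j|}(v_i-v_j),
\]
and let $M^+$ be its pseudoinverse. If $\dot w_i=-v_iw_i$, the face $C_i\cap C_j$ moves out of $C_i$ at speed $(v_i-v_j)/|y_i-y_j|$. Hence $\Gamma w_i\dot m_i=(Mv)_i$. The kernel of $M$ consists of the constants, so the implicit function theorem, applied to \eqref{eq:am}, shows that $w$ and $\Gamma$ are smooth in $(a,y)$. With $Y$ the matrix whose rows are the $y_i$,
\begin{equation}\label{eq:der}
\nabla_a\Gamma=w,\qquad\nabla_y\Gamma=MY,\qquad
\nabla_a^2\Gamma(\dot a,\dot a)=-u^\top M^+u\quad\text{if }u_i=w_i\dot a_i\text{ and }\sum_iu_i=0 .
\end{equation}
The first two formulas follow from the envelope theorem, with the divergence theorem applied to $\nabla_{y_i}\Psi=w_i\int_{C_i}\nabla\varphi(z+y_i)\,dz$. For the third, $\dot\Gamma=0$ gives $u=Mv$, and the Hessian is $\ip{\dot w}{\dot a}=-v^\top u$.

\subsection{Proof of Lemma~\ref{lem:sep}}
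We use induction on $k$. The case $k=1$ is clear. Suppose that a separated family $(A_i^\circ,y_i^\circ)$ with $k$ sets has $\Gamma(a^\circ,y^\circ)>1$. By induction its masses are positive and its labels are distinct. By continuity we can fix $\kappa\in(0,1)$ and $\theta$ with $\Gamma(a^\circ,\kappa^2y^\circ)>\theta>1$. The dimension $n$ stays fixed.

\paragraph{Step 1: compactness.}
\emph{Over the feasible pairs with $y_i\in\R^{d+k}$ and $\Gamma(a,\kappa y)\ge\theta$, the masses $a_i$ and the distances $|y_i-y_j|$ are bounded away from $0$ and $\infty$.}

Take a sequence of such pairs. By induction all $a_i>0$. By Kirszbraun's theorem, the map sending $A_i$ to $y_i$ extends to a $1$-Lipschitz map on $\R^n$. Translate the labels so that this extension vanishes at $0$. Then $|x|\ge|y_i|$ on $A_i$, so $a_i\le Ce^{-\kappa|y_i|^2/2}$.

Along a subsequence, $a\to\bar a$ and each $y_i$ either converges or tends to infinity. On $K=\{i:\bar a_i>0\}$ the labels converge, say to $\bar y_i$. Fix $\vartheta\in(\kappa,1)$ and take $w_i=a_i^{-\vartheta}$ for $i\notin K$. For these indices, $w_ia_i\to0$ and $w_ie^{-\kappa\ip z{y_i}-\kappa^2|y_i|^2/2}\to\infty$ for every $z$. If $K$ is empty, this forces $\Gamma\to0$, which is impossible. Otherwise, hold $w_K$ fixed, use dominated convergence, and then optimize over $w_K$. We obtain
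\[
\theta\le\limsup\Gamma(a,\kappa y)\le\Gamma(\bar a_K,\kappa\bar y_K).
\]
The pair $(a_K,\kappa\bar y_K)$ is eventually feasible. If $|K|<k$, or if two of the $\bar y_i$ coincide, induction gives $\Gamma(a_K,\kappa\bar y_K)\le1$. Since $\bar a_K\le(1+o(1))a_K$, this contradicts the display. The claim follows.

\paragraph{Step 2: a smoothed maximizer.}
Let $\eps,\delta>0$ be small. Put $\chi(t)=\chi_1(t/\delta)$, where $\chi_1$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $\chi_1'>0$ on $(0,1)$. The variables are points $y'_i\in\R^d$ and $1$-Lipschitz functions $f_{ij}=-f_{ji}$ on $\R^n$, for $i\ne j$.

Let $y_i\in\R^{d+k}$ be the rows of $Y=(Y',\eps\,\mathrm{Id}_k)$. They are affinely independent. Put
\[
\sigma_{ij}=|y_i-y_j|,\qquad e_{ij}=\frac{y_i-y_j}{\sigma_{ij}},\qquad
p_i=\prod_{j\ne i}\chi\Big(f_{ij}-\frac{\sigma_{ij}}2\Big),\qquad a_i=\E p_i,
\]
with expectations under $\gamma_n$. The sets $\{p_i>0\}$ are separated with labels $y_i$, so $(a,y)$ is feasible. We maximize $\Gamma(a,\kappa y)$ over $(f,y')$.

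The choice $y'=\kappa y^\circ$, $f_{ij}=\frac12(\operatorname{dist}(\cdot,A^\circ_j)-\operatorname{dist}(\cdot,A^\circ_i))$ gives $p_i=1$ on $A_i^\circ$. So the supremum exceeds $\theta$ for all small $\eps,\delta$. By Step 1, a maximizing sequence has bounded $y'$ after translation. Clipping $f_{ij}$ at $\pm(\sigma_{ij}/2+\delta)$ does not change $p$. The Arzel\`a--Ascoli theorem therefore gives a maximizer.

Let $w,m,b,M$ be the objects attached to $(a,\kappa y)$ at the maximizer. Below, $c,C$ are positive constants independent of $\eps$ and $\delta$, while $c_\eps,C_\eps$ may depend on $\eps$. By Step 1 and \eqref{eq:am}, the numbers $\Gamma$, $m_i$, $w_i$, $\sigma_{ij}$ and $|y_i'-y_j'|$ lie in $[c,C]$. Also $b_{ij}\le w_i\le C$.

The probability density $\min_iw_i\varphi(z+\kappa y_i)$ has the form in (B2), and it gives mass $w_im_i\ge c$ to each cell. So every cut of the graph with weights $b_{ij}$ has weight at least $c$, and the edges with $b_{ij}\ge c/k^2$ form a connected graph. Consequently
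\begin{equation}\label{eq:bounds}
\|M^+\|\le C,\qquad c\le\tau:=\tr(Y'^\top MY')\le C .
\end{equation}

\paragraph{Step 3: moving the labels and the thresholds.}
Write $\partial_jp_i$ for the derivative of $p_i$ in the argument of its $j$th factor. The admissible $f$ form a convex set. Hence, for every admissible $\tilde f$,
\begin{equation}\label{eq:first}
\sum_iw_i\sum_{j\ne i}\E\big[\partial_jp_i\,(\tilde f_{ij}-f_{ij})\big]\le0 .
\end{equation}
Adding constants to $f_{ij}$ shows that $B_{ij}=w_i\E\,\partial_jp_i$ is symmetric. Let $\Lambda$ be the graph Laplacian with weights $B_{ij}/\sigma_{ij}$. By \eqref{eq:der}, stationarity in $y'$ reads
\begin{equation}\label{eq:balance}
\Lambda Y'=\kappa^2MY' .
\end{equation}
In particular $\tr(Y'^\top\Lambda Y')=\kappa^2\tau$, so $\|\Lambda\|\le C$.

For $v\in\R^k$, add $t(v_i-v_j)/\sigma_{ij}$ to each $f_{ij}$. Then $w_i\dot a_i=(\Lambda v)_i$, and the second-order condition at $t=0$ is $\ip w{\ddot a}\le v^\top\Lambda M^+\Lambda v$. Sum this over the columns $v$ of $Y$, and use \eqref{eq:bounds} and \eqref{eq:balance}:
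\begin{equation}\label{eq:upper}
\sum_iw_i\sum_{j,l\ne i}\E[\partial_j\partial_lp_i]\,\ip{e_{ij}}{e_{il}}\ \le\ \kappa^4\tau+C\eps^2 .
\end{equation}

\paragraph{Step 4: smoothing the functions.}
Let $U_t$ be the Ornstein--Uhlenbeck semigroup. The functions $e^tU_tf_{ij}$ are $1$-Lipschitz, so we may insert them in \eqref{eq:first}. For Lipschitz $q$ and $f$, we have $t^{-1}\E[q(U_tf-f)]\to-\E\ip{\nabla q}{\nabla f}$ as $t\downarrow0$. Therefore
\begin{equation}\label{eq:lower}
\sum_iw_i\sum_{j,l\ne i}\E\big[\partial_j\partial_lp_i\,\ip{\nabla f_{ij}}{\nabla f_{il}}\big]
\ \ge\ \sum_iw_i\sum_{j\ne i}\E[f_{ij}\,\partial_jp_i]\ \ge\ \sum_{i<j}\sigma_{ij}B_{ij}\ \ge\ \kappa^2\tau .
\end{equation}
The second inequality holds because $f_{ij}>\sigma_{ij}/2$ where $\partial_jp_i>0$. The third holds because the sum equals $\tr(Y^\top\Lambda Y)\ge\tr(Y'^\top\Lambda Y')$.

\paragraph{Step 5: comparing the angles.}
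\emph{The left side of \eqref{eq:lower} is at most the left side of \eqref{eq:upper} plus $C_\eps\delta$.}

Let $E_{ij}=\{\partial_jp_i>0\}$. By \eqref{eq:first}, $f_{ij}$ maximizes the integral against $(w_i\partial_jp_i-w_j\partial_ip_j)\gamma_n$ among $1$-Lipschitz functions. By (B4), for almost every $x\in E_{ij}$ there is $x_j\in E_{ji}$ with $f_{ij}(x)-f_{ij}(x_j)=|x-x_j|$. At points of differentiability this gives
\[
\sigma_{ij}<|x-x_j|<\sigma_{ij}+2\delta,\qquad\nabla f_{ij}(x)=\frac{x-x_j}{|x-x_j|}.
\]
We discard the exceptional null sets. Since $\partial_j^2p_i$ vanishes outside $E_{ij}$, the terms with $j=l$ in the two sums agree.

For $j\ne l$, the function $\partial_j\partial_lp_i$ takes values in $[0,C\delta^{-2}]$ and vanishes outside $E_{ij}\cap E_{il}$. On that set $p_j(x_j)>0$ and $p_l(x_l)>0$, so $|x_j-x_l|\ge\sigma_{jl}$. The law of cosines gives
\[
\ip{\nabla f_{ij}}{\nabla f_{il}}\le\ip{e_{ij}}{e_{il}}+C\delta .
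\]
It now suffices to show $\gamma_n(N)\le C_\eps\delta^2$, where $N\subset E_{ij}\cap E_{il}$ is the set on which $\ip{\nabla f_{ij}}{\nabla f_{il}}>\ip{e_{ij}}{e_{il}}$.

Affine independence and compactness give $|\ip{e_{ij}}{e_{il}}|\le1-2c_\eps$. So, for small $\delta$, $|\ip{\nabla f_{ij}}{\nabla f_{il}}|\le1-c_\eps$ on $N$. In particular $N$ is empty if $n=1$. Split $N$ into finitely many classes, on each of which the two gradients are within $\eta$ of their values $\xi,\xi'$ at one point of the class. The number of classes is bounded in terms of $n$ and $\eta$.

Let $x$ and $x+z$ be in the same class, with $|z|\le\eta$. Since $p_i(x+z)>0$, we have $|x+z-x_j|\ge\sigma_{ij}$. Squaring gives $\ip z{\nabla f_{ij}(x)}\ge-C|z|^2-2\delta$. Exchanging the two points gives $\ip z{\nabla f_{ij}(x+z)}\le C|z|^2+2\delta$. The same holds for $l$, so
\[
|\ip z\xi|+|\ip z{\xi'}|\le C(\eta|z|+\delta).
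\]
If $z\in\operatorname{span}(\xi,\xi')$, the left side is at least $c_\eps|z|$. Choosing $\eta$ small in terms of $\eps$, we get $|z|\le C_\eps\delta$.

Thus, within a cube of diameter $\eta$, every section of the class parallel to $\operatorname{span}(\xi,\xi')$ has area at most $C_\eps\delta^2$. By Fubini's theorem, the class has volume at most $C_\eps\delta^2$ in that cube. The maxima of $\varphi$ over a grid of such cubes have a finite sum. Hence $\gamma_n(N)\le C_\eps\delta^2$.

\paragraph{Step 6: conclusion.}
Steps 3 to 5 give $(\kappa^2-\kappa^4)\tau\le C\eps^2+C_\eps\delta$. Letting $\delta\to0$ and then $\eps\to0$ contradicts $\tau\ge c$. \qed

\section{Proofs for Section~\ref{sec:ineq}}\label{app:ineq}

\subsection{Three properties of $\J$}
Write $\|\mu\|^2=\int|y|^2d\mu$.

\begin{lemma}\label{lem:J}
Let $\mu,\mu'$ be laws on $\R^d$ with finite second moments.
\begin{itemize}
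\item[(a)] $|\J(\mu)-\J(\mu')|\le C(\sqrt d+\|\mu\|+\|\mu'\|)\,W_2(\mu,\mu')$, with $C$ universal.
\item[(b)] $\J(\mu)\ge\sum_i\E\,\J(\mu_i)$, where $Y\sim\mu$ and $\mu_i$ is the law of $Y_i$ given $Y_{<i}$.
\item[(c)] If $(a,y)$ is feasible, then $\KL\big(\mu\Vert\sum_ia_i\delta_{y_i}\big)\ge\J(\mu)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\E e^{|Z|^2/4}=2^{d/2}$, we have $\KL(\rho\Vert\gamma_d)\ge\|\rho\|^2/4-d/2$. Also $|\MC(\mu,\rho)|\le\|\mu\|\|\rho\|$. Comparing with $\rho=\gamma_d$, we may restrict the infimum to $\|\rho\|\le C(\sqrt d+\|\mu\|)$. Now use $|\MC(\mu,\rho)-\MC(\mu',\rho)|\le\|\rho\|W_2(\mu,\mu')$ and $|\|\mu\|-\|\mu'\||\le W_2(\mu,\mu')$.

(b) Take independent uniform variables $V_1,\dots,V_d$. Generate $R\sim\rho$ and $Y\sim\mu$ by applying their successive conditional quantile functions to the same $V_i$. Given $V_{<i}$, the pair $(Y_i,R_i)$ is the monotone coupling of the conditional laws $\mu_i$ and $\rho_i$, which is optimal. So $\MC(\mu,\rho)\ge\sum_i\E\,\MC(\mu_i,\rho_i)$. Add the chain rule $\KL(\rho\Vert\gamma_d)=\sum_i\E\,\KL(\rho_i\Vert\gamma_1)$.

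(c) We may assume that the $a_i$ are positive, the labels are distinct, and $\mu=\sum_i\pi_i\delta_{y_i}$. By Lemma~\ref{lem:sep} and \eqref{eq:am}, $a_i\le m_i=\gamma_d(y_i+C_i)$. Draw $Y\sim\mu$. Given $Y=y_i$, draw $R$ with density $\varphi(r+y_i)/m_i$ on $C_i$. Let $\rho$ be the law of $R$. By \eqref{eq:cells}, this coupling attains $\MC(\mu,\rho)$. The cells are essentially disjoint, so
\[
\KL(\rho\Vert\gamma_d)=\sum_i\pi_i\log\frac{\pi_i}{m_i}-\E\ip RY-\frac12\E|Y|^2 .
\]
Hence $\J(\mu)\le\sum_i\pi_i\log(\pi_i/m_i)\le\sum_i\pi_i\log(\pi_i/a_i)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

\paragraph{Reduction.} Compose $H$ with the projection onto a large ball, followed by multiplication by $c<1$, and push $\mu$ forward by the same map. The singular values do not increase, so $\omega_H$ does not decrease. By data processing, the left side of the inequality does not increase. By Lemma~\ref{lem:J}(a), we may therefore assume that $H$ is bounded and $c$-Lipschitz with $c<1$.

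\paragraph{Approximation by staircases.} We show that $\widetilde P_H$ is a weak limit of measures $\sum_ia_i\delta_{y_i}$ with $(a,y)$ feasible.

Fix $\eps\in(0,1)$ and put $\delta=(1-c)\eps/2$. For almost every $x_0$, all sufficiently small closed balls $B$ with center $x_0$ and radius $r\le\eps$ satisfy
\[
\sup_{x\in B}|H(x)-H(x_0)-\nabla H(x_0)(x-x_0)|\le\delta r,\qquad
\int_B|\omega_H-\omega_H(x_0)|\,d\gamma_n\le\eps\gamma_n(B),
\]
and $\max_B\varphi\le2\min_B\varphi$. By Vitali's theorem, finitely many disjoint such balls have total measure at least $1-\eps$. In each, let $B'$ be the concentric ball of radius $(1-\eps)r$. Then $\gamma_n(B\setminus B')\le2n\eps\gamma_n(B)$.

Take a singular value decomposition $\nabla H(x_0)=\sum_ms_mv_mu_m^\top$. For a small $t>0$ and integer vectors $z$, put
\[
A_z=\big\{x\in B':\ \ip{x-x_0}{u_m}\in[tz_m,\ t(z_m+1-s_m))\text{ for all }m\big\},\qquad
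y_z=H(x_0)+t\sum_ms_mz_mv_m .
\]
For small $t$ we have $|y_z-H(x)|\le2\delta r$ on $A_z$.

These sets, collected over all the balls, are separated. Within one ball, if $z_m\ne z'_m$, then the $m$th coordinates of points of $A_z$ and $A_{z'}$ differ by at least
\[
t(|z_m-z_m'|-1+s_m)\ge ts_m|z_m-z_m'| .
\]
Summing the squares gives the required distance. For points $x,x'$ in different balls, of radii $r$ and $r'$, we have $|x-x'|\ge\eps(r+r')$. Their labels differ by at most $c|x-x'|+2\delta(r+r')\le|x-x'|$.

As $t\to0$, $\gamma_n(\bigcup_zA_z)\to\omega_H(x_0)\gamma_n(B')$. All labels of nonempty sets in $B$, and all values of $H$ on $B$, are within $2\eps$ of $H(x_0)$. So, for small $t$, the measure $\sum\gamma_n(A_z)\delta_{y_z}$ is within $O(n\eps)$ of $\widetilde P_H$ in the bounded-Lipschitz metric. Letting $\eps\to0$ gives the desired sequence $m_N\to\widetilde P_H$.

\paragraph{The inequality.} Assume that $\KL(\mu\Vert\widetilde P_H)$ is finite. Partition a neighborhood of the range of $H$ into finitely many sets $E$ of diameter at most $\eta$, with $\widetilde P_H$-null boundaries. For large $N$, put $\mu_N=\sum_E\mu(E)\,m_N(\cdot\mid E)$. Then $W_2(\mu_N,\mu)\le\eta$. By Lemma~\ref{lem:J}(c),
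\[
\J(\mu_N)\le\sum_E\mu(E)\log\frac{\mu(E)}{m_N(E)}\ \longrightarrow\ \sum_E\mu(E)\log\frac{\mu(E)}{\widetilde P_H(E)}\le\KL(\mu\Vert\widetilde P_H).
\]
Use Lemma~\ref{lem:J}(a) and let $\eta\to0$.

\paragraph{Sharpness.} Let $\KL(\rho\Vert\gamma_d)<\infty$, and let $Y=\nabla\psi(R)$ be the optimal coupling from (B4). Put $X=R+Y$, $\Pi=\operatorname{prox}_\psi$ and $H=\mathrm{id}-\Pi=\operatorname{prox}_{\psi^*}$. Then $\Pi(X)=R$ and $H(X)=Y$.

The Jacobian of $H$ is symmetric with eigenvalues in $[0,1]$, so $\omega_H=\det\nabla\Pi$. The map $\Pi$ is injective on the preimage of the set where $\psi$ is differentiable. By the area formula, $X$ has density $(\rho\circ\Pi)\,\omega_H$ on that preimage, where $\rho$ also denotes the density of $R$. Data processing gives
\[
\KL(\mu\Vert\widetilde P_H)\le\E\log\frac{\rho(R)}{\varphi(R+Y)}=\KL(\rho\Vert\gamma_d)+\MC(\mu,\rho)+\frac12\|\mu\|^2 .
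\]
Take the infimum over $\rho$. \qed

\subsection{Proof of Corollary~\ref{cor:dual}}
Let $H=h\circ G$. Since $\|\nabla G\|\le1$, the ordered singular values of $\nabla H$ are at most those of $(\nabla h)\circ G$. So $\omega_H\ge\omega_h\circ G$, and $\widetilde P_H\ge h_\#(\omega_h\widehat P_G)$. By data processing and Theorem~\ref{thm:ineq},
\[
\KL(\nu\Vert\widehat P_G)-\int\log\omega_h\,d\nu=\KL(\nu\Vert\omega_h\widehat P_G)\ge\KL(h_\#\nu\Vert\widetilde P_H)\ge\J(h_\#\nu).\qquad\square
\]

\subsection{Proof of Proposition~\ref{prop:scalar}}

\paragraph{The equation.} Let $K(u,v)=\min(u,v)(1-\max(u,v))$, so that $K(u,v)\le v(1-v)$. The operator
\[
S\mapsto\int_0^1K(\cdot,v)\max\Big(y'(v),\frac1{\max(S(v),I(v))}\Big)dv
\]
is continuous on $C[0,1]$. Its range is bounded and equicontinuous, because $v(1-v)/I(v)$ is bounded. Schauder's theorem gives a fixed point $S$, which vanishes at $0$ and $1$.

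On a component of $\{S<I\}$, the function $S-I$ would be concave and vanish at both ends, which is impossible. So $S\ge I$, and $S$ solves the stated equation. Since $-S''\le C/I$, we also have $S\le CI$. Hence $1/(CI)\le T'\le C/I$. It follows that $T$ is a bijection onto $\R$, and that $T^2$, $\log T'$ and $\log S$ are integrable.

\paragraph{Upper bound.} Put $c_0=\frac12\log2\pi$ and $V=\int(T^2/2-\log T')+c_0$. A law with a density and quantile function $r$ has relative entropy $\int(r^2/2-\log r')+c_0$ with respect to $\gamma_1$. Since $T'\ge y'$, the map $g=y\circ T^{-1}$ is nondecreasing and $1$-Lipschitz. It sends the law with quantile function $T$ to $\nu$. Hence
\[
F(\nu)\le\KL(\nu\Vert g_\#\gamma_1)\le V .
\]

\paragraph{The multiplier.} The function $1-1/\max(1,Sy')$ is continuous on $[0,1]$, and its maximum is less than $1$. It vanishes near both ends and on every interval where $y$ is constant. So it can be written as $h'\circ y$, with $h'$ continuous and zero outside the range of $y$. With $q=h\circ y$, we have
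\[
1-h'(y)=\frac1{ST'},\qquad q'=T'-\frac1S .
\]

For a nondecreasing $r\in L^2(0,1)$, integration by parts gives $\int Tr=\int S\,dr\ge\int Sr'$. In particular, $\int Tq=\int ST'-1=\int T^2-1$.

Now let $r$ be the quantile function of any $\rho$ with finite relative entropy. We use $x^2/2\ge Tx-T^2/2$ and $-\log r'\ge1+\log S-Sr'$:
\begin{align*}
\tfrac12\|h_\#\nu\|^2+\KL(\rho\Vert\gamma_1)+\MC(h_\#\nu,\rho)
&=\int\Big(\frac{(r+q)^2}2-\log r'\Big)+c_0\\
&\ge\int\Big(Tq-\frac{T^2}2+1+\log S\Big)+c_0\\
&=\int\Big(\frac{T^2}2+\log S\Big)+c_0 .
\end{align*}
Adding $\int\log(1-h')\,d\nu=-\int\log(ST')$ yields $\J(h_\#\nu)+\int\log(1-h')\,d\nu\ge V$. By Corollary~\ref{cor:dual}, the left side is at most $F(\nu)$. So all these quantities are equal. \qed

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Preliminaries on the scalar problem}

\begin{lemma}\label{lem:lsc}
For $s\in[1,\infty]$, the infimum $F_s(\nu)$ is attained and is weakly lower semicontinuous in $\nu$. Moreover, $F_s(\nu)\uparrow F_\infty(\nu)$ as $s\to\infty$. The infimum $F^{\mathrm{rev}}(\nu)$ is also attained, and
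\[
F^{\mathrm{rev}}(\nu)=\lim_{\eta\downarrow0}\ \inf\{\KL(\nu'\Vert\nu):\ W_2(\nu',Q)\le\eta\text{ for some }Q\in\Lone\}.
\]
\end{lemma}

\begin{proof}
Suppose that laws $Q_N=(g_N)_\#\gamma_1\in\Lone$ give mass at least $c>0$ to a fixed bounded interval. Then $g_N(0)$ is bounded, so by the Arzel\`a--Ascoli theorem a subsequence of $Q_N$ converges in $\Lone$.

This applies when $\nu_N\to\nu$ and $D_s(\nu_N\Vert Q_N)$ is bounded, because $\KL(\nu_N\Vert Q_N)\ge\nu_N(E)\log(1/Q_N(E))-\log2$ for every $E$. It also applies when $\KL(\nu'_N\Vert\nu)$ is bounded and $W_2(\nu_N',Q_N)\to0$, because $(\nu_N')$ is then tight. The assertions now follow from (B1). For the limit in $s$, take a weak limit of minimizers and use semicontinuity at each fixed order.
\end{proof}

\begin{lemma}\label{lem:minimax}
Let $\mu$ be a law on $\R$, let $1<s<\infty$, and put $s'=s/(s-1)$. Then
\[
F_s(\mu)\le\sup\{F(\nu)-s'\,\KL(\nu\Vert\mu):\ \KL(\nu\Vert\mu)<\infty\}.
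\]
\end{lemma}

\begin{proof}
Partition $\R$ into finitely many intervals $E_l=(b_{l-1},b_l]$, the outer two being unbounded. Let $\mathcal Q$ be the closure of $\{(Q(E_l))_l:Q\in\Lone\}$. A map $g$ can be made surjective by changing it far from the origin. So $\mathcal Q$ is also the closure of the set of vectors $(\gamma_1((x_{l-1},x_l]))_l$ whose finite breakpoints satisfy $x_{l+1}-x_l\ge b_{l+1}-b_l$.

These constraints are convex, and $\gamma_1((x,x'])$ is log-concave in $(x,x')$ by Pr\'ekopa's theorem. Hence, for $q,\tilde q\in\mathcal Q$ and $t\in(0,1)$, some element of $\mathcal Q$ dominates $q^{1-t}\tilde q^{\,t}$ coordinatewise.

Let $p_l=\mu(E_l)$, and restrict all sums to indices with $p_l>0$. Let $q\in\mathcal Q$ minimize $W=\sum_lp_l^sq_l^{1-s}$, and put $\nu_l=p_l^sq_l^{1-s}/W$. Differentiating at $t=0$ gives $\sum_l\nu_l\log\tilde q_l\le\sum_l\nu_l\log q_l$ for all $\tilde q\in\mathcal Q$. For $\nu=\sum_l\nu_l\,\mu(\cdot\mid E_l)$, data processing then yields
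\[
F(\nu)-s'\,\KL(\nu\Vert\mu)\ge\sum_l\nu_l\Big(\log\frac{\nu_l}{q_l}-s'\log\frac{\nu_l}{p_l}\Big)=\frac{\log W}{s-1}.
\]
Choose $Q\in\Lone$ whose masses are close to $q$, and put $\mu'=\sum_lp_lQ(\cdot\mid E_l)$. Then $F_s(\mu')\le D_s(\mu'\Vert Q)$, which is as close to $\log W/(s-1)$ as we wish. With the breakpoints $j/N$, $|j|\le N^2$, we have $\mu'\to\mu$ weakly as $N\to\infty$. Lemma~\ref{lem:lsc} concludes the proof.
\end{proof}

\paragraph{Regularization.} Let $\zeta$ be a smooth nondecreasing $1$-Lipschitz function. Suppose that it is the identity on $[-1/\eps,1/\eps]$ and that its derivative has compact support. Consider the kernel
\[
y\mapsto\zeta\big(\sqrt{1-\eps^2}\,y+\eps Z\big),\qquad Z\sim\gamma_1,
\]
and let $\nu^\eps$ be the image of $\nu$. Then $\nu^\eps\to\nu$ weakly as $\eps\to0$. The quantile function of $\nu^\eps$ is smooth and constant near both ends, so Proposition~\ref{prop:scalar} applies to $\nu^\eps$.

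Applied independently to each coordinate, this kernel sends the model of a generator to the model of another generator. The reason is that $(x,z)\mapsto\sqrt{1-\eps^2}\,G(x)+\eps z$ is $1$-Lipschitz.

\subsection{Proof of Theorem~\ref{thm:sum}}
By (B1) and Lemma~\ref{lem:lsc}, a coordinatewise generator attains $\sum_iF_s(P_i)$. It remains to prove the lower bound for an arbitrary generator $G$.

Let $s=1$. Regularize both laws, which replaces $G$ by a generator $G^\eps$. Let $h_i$ be the multiplier that Proposition~\ref{prop:scalar} gives for $P_i^\eps$, and put $h(y)=(h_i(y_i))_i$. Data processing, Corollary~\ref{cor:dual} and Lemma~\ref{lem:J}(b) give
\[
\KL(P\Vert\widehat P_G)\ge\KL\Big(\bigotimes_iP_i^\eps\,\Big\Vert\,\widehat P_{G^\eps}\Big)
\ge\sum_i\Big(\J\big((h_i)_\#P_i^\eps\big)+\int\log(1-h_i')\,dP_i^\eps\Big)=\sum_iF(P_i^\eps).
\]
Let $\eps\to0$ and use Lemma~\ref{lem:lsc}.

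Let $1<s<\infty$, and let $\nu=\bigotimes_i\nu_i$ with $\KL(\nu_i\Vert P_i)<\infty$. The Gibbs variational inequality for the function $(s-1)\log(dP/d\widehat P_G)$ under $P$, followed by the case $s=1$ for the target $\nu$, gives
\[
D_s(P\Vert\widehat P_G)\ge\KL(\nu\Vert\widehat P_G)-s'\,\KL(\nu\Vert P)\ge\sum_i\big(F(\nu_i)-s'\,\KL(\nu_i\Vert P_i)\big).
\]
Optimize each $\nu_i$ and apply Lemma~\ref{lem:minimax}. The case $s=\infty$ follows by letting $s\to\infty$ in Lemma~\ref{lem:lsc}.

Finally, $(\alpha,1)$ is achieved exactly when $\widehat P_G\ge\alpha P$, that is, when $D_\infty(P\Vert\widehat P_G)\le\log(1/\alpha)$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}
Write $P=\mu^{\otimes d}$.

\paragraph{Achievability.} Let $\nu$ be a law on $\R$ and let $Q\in\Lone$, with $\KL(\nu\Vert Q)<a$ and $\KL(\nu\Vert\mu)<b$. By the law of large numbers, for large $d$ the set
\[
\Big\{\frac{d\nu^{\otimes d}}{dQ^{\otimes d}}\le\frac{e^{da}}2,\quad\frac{d\nu^{\otimes d}}{dP}\le\frac{e^{db}}2\Big\}
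\]
has $\nu^{\otimes d}$-probability at least $1/2$. Conditioning $\nu^{\otimes d}$ on it shows that $Q^{\otimes d}$ achieves $(e^{-da},e^{-db})$. The probability of this set in fact tends to $1$. So the choice $\nu=\mu$ gives recall tending to $1$, and the choice $\nu=Q$ gives precision tending to $1$. Take for $Q$ the minimizer in $F(\mu)$ or in $F^{\mathrm{rev}}(\mu)$, respectively.

\paragraph{Converse at a specified recall.} Suppose that $(\alpha,\beta)$ is achieved. After regularization there is a law $\nu$ with $\widehat P_{G^\eps}\ge\alpha\nu$ and $(\mu^\eps)^{\otimes d}\ge\beta\nu$. Let $h$ be the multiplier of $\mu^\eps$, applied to each coordinate. By Corollary~\ref{cor:dual},
\[
\log\frac1\alpha\ge\KL(\nu\Vert\widehat P_{G^\eps})\ge\J(h_\#\nu)+\int\sum_i\log(1-h'(y_i))\,d\nu(y).
\]

By (B3), $\nu$ and $(\mu^\eps)^{\otimes d}$ can be coupled so that they differ in $O(\sqrt d)$ coordinates on average. The functions $h$ and $\log(1-h')$ are bounded. So replacing $\nu$ by $(\mu^\eps)^{\otimes d}$ changes the integral by $O(\sqrt d)$. It moves $h_\#\nu$ by $O(d^{1/4})$ in $W_2$, and hence changes $\J$ by $O(d^{3/4})$, by Lemma~\ref{lem:J}(a). The constants depend only on $\mu^\eps$ and $\beta$.

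Lemma~\ref{lem:J}(b) and Proposition~\ref{prop:scalar} now give
\[
\log(1/\alpha)\ge d\,F(\mu^\eps)-O(d^{3/4}).
\]
Divide by $d$, let $d\to\infty$, and then let $\eps\to0$ using Lemma~\ref{lem:lsc}.

\paragraph{Converse at a specified precision.} Let $\widehat P_G\ge\alpha\nu$ and $P\ge\beta\nu$. The latent law $\rho=\frac{d\nu}{d\widehat P_G}(G)\,\gamma_n$ satisfies $G_\#\rho=\nu$ and $\KL(\rho\Vert\gamma_n)\le\log(1/\alpha)$. Let $\nu_i$ and $Q_i$ be the marginals of $\nu$ and $\widehat P_G$. By (B2), $Q_i\in\Lone$. By (B3),
\[
\sum_iW_2^2(\nu_i,Q_i)\le W_2^2(\rho,\gamma_n)\le2\log(1/\alpha).
\]
So $W_2(\nu_i,Q_i)\le\eta$ for all but at most $2\eta^{-2}\log(1/\alpha)$ indices. Since $P$ is a product,
\[
\log(1/\beta)\ge\KL(\nu\Vert P)\ge\sum_i\KL(\nu_i\Vert\mu).
\]
Divide by $d$, let $d\to\infty$, and then let $\eta\to0$ using Lemma~\ref{lem:lsc}.

The last assertion of the theorem holds because both infima are attained. \qed

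\subsection{Proof of Theorem~\ref{thm:curve}}
Let $\mu$ be concentrated on a bounded Lebesgue-null Borel set $N$. A real Lipschitz function has zero gradient almost everywhere on the preimage of a null set. Hence $\omega_G=1$ almost everywhere on $G^{-1}(N^d)$, and $\widetilde P_G=\widehat P_G$ on $N^d$.

Let $\nu$ witness that $(e^{-da},e^{-db})$ is achieved, so that $\nu$ is concentrated on $N^d$. Let $\nu_i$ be its successive conditional laws. The sharpness part of Theorem~\ref{thm:ineq} gives $\J\ge F$ on the line. With the inequality of that theorem and Lemma~\ref{lem:J}(b), we get
\[
da\ge\KL(\nu\Vert\widetilde P_G)\ge\sum_i\E\,F(\nu_i),\qquad
db\ge\KL(\nu\Vert\mu^{\otimes d})=\sum_i\E\,\KL(\nu_i\Vert\mu).
\]
The set $\mathcal C$ is convex and upward closed, and the mean of an integrable random point of a convex subset of $\R^2$ lies in that set. So $(a,b)\in\mathcal C$.

Conversely, an interior point of $\mathcal C$ strictly dominates a finite convex combination $\sum_jt_j\big(F(\nu_j),\KL(\nu_j\Vert\mu)\big)$. On $t_jd+O(1)$ of the coordinates, use the scalar generator that is optimal for $\nu_j$. The achievability argument of Theorem~\ref{thm:rates}, applied to the corresponding product of the $\nu_j$, completes the proof. \qed

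\end{document}
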